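# Obstructions to Balance in Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

A matroid is balanced, in the sense of Feder and Mihail, if any two elements of a uniformly random basis are negatively correlated in the matroid and in each of its minors. Among binary matroids there is only one excluded minor for balance. We show that no comparable description exists in general. There are infinitely many excluded minors of rank four that are representable over the rationals. Every Rayleigh matroid, and so every regular matroid, is a minor of an excluded minor. At least $2^{2^{m-O(\sqrt m)}}$ excluded minors have at most $m$ elements.

We also determine the cost of testing balance. For matroids given by rational matrices the problem is $\mathrm{coNP}^{\mathrm{PP}}$-complete, so an oracle for exact counting does not make it tractable unless $\mathrm{NP}^{\mathrm{PP}}=\mathrm{P}^{\mathrm{PP}}$. In rank six it is coNP-complete.

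## 1 Introduction and Preliminaries

Let $\mathcal M$ be a matroid on $m$ elements. Draw one of its bases uniformly at random, and identify each element with the event that the basis contains it. We call $\mathcal M$ *negatively correlated* if $\Pr[ab]\le\Pr[a]\Pr[b]$ for all distinct $a,b$, and *balanced* if all of its minors are negatively correlated. An *excluded minor* is an unbalanced matroid whose proper minors are balanced.

Feder and Mihail [4] introduced balance. From it they derived negative correlation for monotone events, fractional matchings between the bases that contain an element and those that avoid it, and expansion of the bases-exchange graph. Anari, Liu, Oveis Gharan and Vinzant [1] have since proved expansion for all matroids. The first two conclusions, however, imply negative correlation. The balanced matroids are therefore the largest minor-closed class in which they hold, and to ask how far they extend is to ask which matroids are balanced.

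The early evidence suggested a short answer. Regular matroids are balanced, and every unbalanced matroid known to the authors of [4] contained one of two minors. One of these is the matroid $S_8$ of Seymour and Welsh [14]. It is the only binary excluded minor, a result attributed to Seymour in [4] and proved in full by Choe and Wagner [3]. All matroids of rank three [16] and all sparse paving matroids [8] are balanced. Unbalanced transversal and paving matroids appear in [3, 6, 8]. We know of no earlier proof that the excluded minors are infinite in number, and of no earlier hardness result for recognizing balance.

We prove the following.

- For every $m\ge13$ there is a simple excluded minor of rank four on $m$ elements, representable over $\mathbb Q$ (Theorem 2.4). By [16], rank four is the least possible.

- Every Rayleigh matroid (defined below) is a minor of an excluded minor (Theorem 4.1). This includes all graphic, regular and uniform matroids. Theorems of this kind were proved for real-representability by Mayhew, Newman and Whittle [12] and by Campbell and Geelen [2].

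- At least $2^{2^{m-O(\sqrt m)}}$ non-isomorphic excluded minors have at most $m$ elements (Theorem 5.2). For comparison, there are only $2^{2^m}$ set systems on $m$ points. Testing balance with an independence oracle takes $2^{m-O(\sqrt m)}$ queries, even with randomization (Corollary 5.3).

- Deciding whether a rational matrix represents a balanced matroid is $\mathrm{coNP}^{\mathrm{PP}}$-complete (Theorem 6.3). Thus balance, which was introduced as a route to approximate counting, is harder to decide than exact counting is to perform, unless $\mathrm{NP}^{\mathrm{PP}}=\mathrm P^{\mathrm{PP}}$. By Toda's theorem [15], the problem lies outside the polynomial hierarchy unless the hierarchy collapses. In rank six, where all bases can be listed, it is coNP-complete (Theorem 6.4).

All of these results come from one construction. It is a matroid of rank four that loses negative correlation exactly when the weight of one element lies in a short interval, which we call a *window*. We attach a second matroid at that element by a 2-sum. The result is unbalanced exactly when the ratio of two basis counts, in some minor of the second matroid, falls in the window.

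Two ingredients are borrowed. The examples in [6, 14] already obtain positive correlation between the common point of several flats and a nearly generic point. Choe and Wagner [3] showed that 2-sums act as weights and can destroy balance. What we add is a family of arbitrarily short windows, with control of every pair in every minor.

Give each element $a$ a weight $x_a$, and let $Z=\sum_X\prod_{a\in X}x_a$, summed over the bases $X$. For distinct $a,b$ write

$$Z=Z_{\bar a\bar b}+x_aZ_{a\bar b}+x_bZ_{\bar ab}+x_ax_bZ_{ab},\qquad \Delta(a,b)=Z_{a\bar b}Z_{\bar ab}-Z_{ab}Z_{\bar a\bar b}.$$

Negative correlation says that every $\Delta(a,b)$ is nonnegative at unit weights. A matroid is *Rayleigh* if this holds at all positive weights. Besides standard matroid theory [13], we use two facts.

**(F1)** Regular and uniform matroids are Rayleigh. Minors, duals and 2-sums of Rayleigh matroids are Rayleigh [3].

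**(F2)** Matroids of rank at most three are Rayleigh [16]. By duality, so are those of corank at most three, and hence all matroids with at most seven elements.

Section 2 constructs the matroid of rank four, and Section 3 obtains windows from it. Sections 4 and 5 use the windows to produce excluded minors, and Section 6 uses them to prove hardness. Two verifications are deferred to appendices.

## 2 Breaking Balance

Let $H$ be a graph with $s$ vertices whose edges are properly colored with $1,2,3$, and let $n_c$ be the number of edges of color $c$. Call $H$ *admissible* if it has no cycle shorter than six and at most two vertices of degree three. Induced subgraphs of admissible graphs are admissible.

**Lemma 2.1** *For admissible $H$ one can find, in polynomial time, points $p_v\in\mathbb Q^2$ indexed by the vertices with the following properties. No two lie on a vertical line, no three are collinear, and the line $p_up_v$ has slope $c\in\{1,2,3\}$ exactly when $uv$ is an edge of color $c$.*

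**Proof.** Let $L$ be the linear space of placements in which $p_u-p_v$ is a multiple of $(1,c)$ for each edge $uv$ of color $c$. Each remaining requirement asks that a polynomial of degree at most two, involving at most three vertices, be nonzero. We show that no such polynomial vanishes on all of $L$.

Its vertices and the vertices of degree three number at most five, so they induce a forest. Place this forest in an order that gives each vertex at most one earlier neighbor. A new point must avoid finitely many lines. It ranges over the plane, or over the line of slope $c$ through its earlier neighbor. In the second case that line contains no other earlier point, because the coloring is proper, so it is not a forbidden line. Hence the forest can be placed so as to meet all its requirements. Every other vertex has degree at most two, so it can be placed on the at most two nonparallel lines prescribed by its earlier neighbors. This gives a point of $L$ at which the polynomial is nonzero.

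Now choose a basis of $L$ and fix the coordinates one at a time. At each step, at most two values make a given polynomial vanish identically. So integers of size $O(s^3)$ suffice. □

Let $\mathcal K(H)$ be the simple matroid on the following $s+5$ vectors in $\mathbb Q^4$:

$$v=(p_v,1,0),\qquad y_c=(1,c,0,1)\ \ (c=1,2,3),\qquad e=(0,1,0,0),\qquad f=(0,0,0,1).$$

We also write $y_c$ for the weight of the element $y_c$, and put

$$\sigma=y_1+y_2+y_3,\qquad \pi=y_1y_2+y_1y_3+y_2y_3,\qquad Q(y)=\sigma^2-3\pi=\tfrac12\sum_{c<c'}(y_c-y_{c'})^2 .$$

Let $a_i$ be the $i$th elementary symmetric function of the vertex weights. Let $P$ be the sum of $y_cx_ux_v$ over all edges $uv$, where $c$ is the color of $uv$. Listing the bases gives

$$Z=\sigma a_3+(\pi+x_e\sigma)a_2+x_f\big(a_3+(\sigma+x_e)a_2+(\pi+x_e\sigma)a_1-P\big).\tag{1}$$

**Theorem 2.2** *Let $H$ be admissible with $s\ge3$. Let $y_1,y_2,y_3\ge0$ and $x_e\in\{0,1\}$, and let all other weights be $1$. Then $\Delta(a,b)\ge0$ for every pair other than $\{e,f\}$, while $\Delta(e,f)=\frac13\binom s2\Phi_H(y)$, where*

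$$\Phi_H(y)=\binom s2Q(y)+\sigma\Big(s\sigma-3\sum_cn_cy_c\Big).$$

**Proof.** Here $a_i=\binom si$ and $P=\sum_cn_cy_c$. By (1),

$$\begin{aligned}\Delta(e,f)&=\sigma a_2(a_3+\sigma a_2+\pi a_1-P)-(a_2+\sigma a_1)(\sigma a_3+\pi a_2)\\&=\sigma^2(a_2^2-a_1a_3)-\pi a_2^2-\sigma a_2P .\end{aligned}$$

The formula follows from $a_2^2-a_1a_3=a_2(a_2+s)/3$. The other pairs are treated in Appendix 1. □

**Corollary 2.3** *Let $H$ be admissible. In a minor of $\mathcal K(H)$, give the surviving $y_c$ positive weights and all other elements weight $1$. If $\Delta(a,b)<0$, then $\{a,b\}=\{e,f\}$ and the minor is $\mathcal K(H')$, where $H'$ is an induced subgraph that contains a cycle and has $\Phi_{H'}(y)<0$.*

**Proof.** The matroid $\mathcal K(H)\setminus f$ is a parallel connection of two uniform matroids, so it is Rayleigh by (F1). By this and (F2), the minor is a restriction of rank four that contains $f$ and at least three vertices. Let these vertices induce $H'$, and let $s$ and $n_c$ now refer to $H'$. Deleting $e$ or $y_c$ amounts to giving it weight zero. So Theorem 2.2 shows that the pair is $\{e,f\}$ and that $\Phi_{H'}(y)<0$.

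Suppose that $H'$ is a forest. By Cauchy–Schwarz,

$$3P-\sigma\sum_cn_c=\sum_{c<c'}(y_c-y_{c'})(n_c-n_{c'})\le2\sqrt{Q(y)Q(n)}.\tag{2}$$

Each color class is a matching, so $Q(n)\le\max_cn_c^2\le\binom s2$. Since $\sum_cn_c\le s-1$, we get $\Phi_{H'}\ge\big(\sqrt{\binom s2Q(y)}-\sigma\big)^2\geq0$, a contradiction. Hence $H'$ has a cycle, and $s\ge6$.

If some $y_c$ is deleted, then $Q(y)\ge\sigma^2/4$. As $P\le s\sigma/2$, this gives $\Phi_{H'}\ge\sigma^2s(s-5)/8\ge0$, again a contradiction. □

**Theorem 2.4** *For every $m\ge13$ there is a simple excluded minor of rank four on $m$ elements that is representable over $\mathbb Q$.*

**Proof.** Let $H$ consist of two vertices joined by three internally disjoint paths of lengths $3$, $3$ and $m-10$. Color the $c$th path properly, beginning and ending with color $c$. Then $H$ is admissible and $\mathcal K(H)$ has $m$ elements.

At unit weights $\Phi=9(s-n_1-n_2-n_3)$. The graph $H$ has more edges than vertices, and none of its proper induced subgraphs does. Theorem 2.2 and Corollary 2.3 finish the proof. □

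## 3 From Weights to Windows

A *network* is a matroid with a distinguished element $g$, its *root*. Minors of a network are required to keep the root. A network has *type* $(A,B)$ if $A$ bases contain the root and $B$ avoid it, and its *value* is $B/A\in[0,\infty]$.

A network is *safe* if, in each of its minors, every $\Delta(a,b)$ is nonnegative when the root has any positive weight and the other weights are $1$. Rayleigh networks are safe.

To *substitute* a network $\mathcal N$ of finite positive value for an element $y$ of $\mathcal K$ is to take the 2-sum along $y$ and $g$. A basis of the result is the union of a basis of $\mathcal K$ and a basis of $\mathcal N$ that together contain exactly one of $y,g$, with that element discarded. The *trivial* network $U_{1,2}$ has type $(1,1)$, and substituting it changes nothing. Expanding $Z$ gives two rules [3, proof of Theorem 3.5].

(i) For $a,b$ in $\mathcal K$, the new $\Delta(a,b)$ equals $A^2\Delta^{\mathcal K}(a,b)$, with $y$ given weight $B/A$. The symmetric rule holds for $a,b$ in $\mathcal N$, interpreted as a limit if a count vanishes.

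(ii) For $a$ in $\mathcal K$ and $b$ in $\mathcal N$, it equals $\Delta^{\mathcal K}(a,y)\Delta^{\mathcal N}(g,b)$.

Write $\mathcal K(H)[\mathcal N_1,\mathcal N_2,\mathcal N_3]$ for the result of substituting $\mathcal N_c$ for each $y_c$. Networks omitted from the end of the list are trivial.

**Theorem 3.1** *Let $H$ be a properly colored cycle of length $s\ge6$, and let $\mathcal N_1,\mathcal N_2,\mathcal N_3$ be safe. The minors of $\mathcal K(H)[\mathcal N_1,\mathcal N_2,\mathcal N_3]$ that are not negatively correlated are exactly the matroids $\mathcal K(H)[\mathcal N_1',\mathcal N_2',\mathcal N_3']$ in which each $\mathcal N_c'$ is a minor of $\mathcal N_c$ with finite positive value $y_c$, and $\Phi_H(y)<0$.*

**Proof.** The bases of a minor correspond to the bases that contain one given set and avoid another. These conditions can be imposed on each summand separately. So the minor is assembled from a minor of $\mathcal K(H)$ and minors $\mathcal N_c'$ of the networks.

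If $\mathcal N'_c$ has value $0$ or $\infty$, its non-root elements split off as a negatively correlated direct summand, and $y_c$ is deleted or contracted.

In what remains, rules (i) and (ii) write each $\Delta(a,b)$ as a nonnegative multiple of a product. Every factor comes from a safe network, except for at most one that comes from a minor of $\mathcal K(H)$ weighted by the values. That factor concerns $\{e,f\}$ only if $\{a,b\}=\{e,f\}$. Every proper induced subgraph of $H$ is a forest, so Corollary 2.3 leaves only the listed minors. They fail negative correlation by Theorem 2.2 and rule (i). □

Put $D=3n_1-s$. For a cycle,

$$\Phi_H(x,1,1)=(x-1)\Big(\binom s2(x-1)-D(x+2)\Big).\tag{3}$$

**Corollary 3.2** *Let $H$ be as in Theorem 3.1, with $D>0$, and let $\mathcal N$ be safe. Then $\mathcal K(H)[\mathcal N]$ is unbalanced if and only if some minor of $\mathcal N$ has its value in the open window*

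$$\Big(1,\ 1+\frac{3D}{\binom s2-D}\Big).$$

*If $\mathcal N$ itself is the only such minor, then $\mathcal K(H)[\mathcal N]$ is an excluded minor.*

## 4 From Windows to Universality

**Theorem 4.1** *Every Rayleigh matroid is a minor of an excluded minor. If it is representable over a field of characteristic zero, the excluded minor can be chosen representable over that field.*

The plan is to place the matroid inside a network of type $(q,q+1)$. No network with fewer bases has a value above $1$ that is as close to $1$. The first step is to make the two counts coprime.

**Lemma 4.2** *In a connected network with at least two elements, one can replace each non-root element by a parallel class or a series class so that the resulting type $(A,B)$ is coprime.*

**Proof.** Record $k$ parallel copies of $h$ as $x_h=k$, and $k$ series copies as $x_h=1/k$. Call $x$ *good* if the resulting type is coprime. We prove by induction the stronger claim that no nonzero polynomial $F$ vanishes at all good $x$. For $U_{1,2}$ every choice is good.

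Otherwise choose $h\ne g$. By Tutte's theorem [13], $\mathcal N\setminus h$ or $\mathcal N/h$ is connected. Suppose first that $\mathcal N\setminus h$ is.

Some circuit contains $g$ and $h$, so there is a set $X$ for which $X\cup\{g\}$ and $X\cup\{h\}$ are bases. The monomial $\prod_{a\in X}x_a^2$ has coefficient $1$ in $\Delta(g,h)$, so $\Delta(g,h)$ is a nonzero polynomial. By induction, there is a good $x'$ for $\mathcal N\setminus h$ at which neither $\Delta(g,h)$ nor the leading coefficient of $F$ in $x_h$ vanishes.

Let $x'$ produce the types $(A_0,B_0)$ from $\mathcal N\setminus h$ and $(A_1,B_1)$ from $\mathcal N/h$. Then $d=A_0B_1-A_1B_0$ is a positive multiple of $\Delta(g,h)(x')$, so $d\neq0$. Replacing $h$ by $k$ parallel copies gives the type $(A_0+kA_1,\,B_0+kB_1)$.

Take $k$ to be a positive multiple of $|d|$. A prime dividing both entries would divide $d$, hence $k$, and hence both $A_0$ and $B_0$. So each such $k$ gives a good vector, and $F$ vanishes at only finitely many of them.

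If instead $\mathcal N/h$ is connected, argue in the same way with $k$ series copies, which give the type $(kA_0+A_1,\,kB_0+B_1)$. □

**Proof of Theorem 4.1.** We may assume that the matroid is connected and has at least two elements. To arrange this, enlarge each loop or coloop to $U_{1,2}$. If there are $k\ge2$ components, take a cycle of length $k+1$, double $k$ of its edges, and substitute one component for one edge of each doubled pair. The result is connected and Rayleigh, and deleting the undoubled edge recovers the direct sum.

Choose a root and apply Lemma 4.2 to obtain a coprime type $(A,B)$. Series and parallel composition of networks give, respectively, the types

$$(A_1B_2+A_2B_1,\ B_1B_2)\qquad\text{and}\qquad(A_1A_2,\ A_1B_2+A_2B_1).$$

By Euclid's algorithm, every coprime pair of positive integers is therefore the type of a series-parallel network.

Choose integers $u\ge1$ and $v\ge2$ with $(A+B)u-Av=1$. Put our network in series with a trivial one, and put the result in parallel with a series-parallel network of type $(v,u)$. This gives a connected Rayleigh network $\mathcal N$ of type $(q,q+1)$, where $q=(A+B)v\ge4$.

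A proper minor of $\mathcal N$ has at most $2q$ bases. If its value exceeds $1$, then at most $q-1$ of them contain the root, so the value is at least $1+1/(q-1)$.

Let $s$ be the even member of $\{3q-1,3q\}$, and color a cycle $H$ of length $s$ alternately with $1$ and $2$. Then $D=s/2$, and the window is $(1,1+3/(s-2))$. Since

$$\frac1q<\frac3{s-2}\le\frac1{q-1},$$

Corollary 3.2 shows that $\mathcal K(H)[\mathcal N]$ is an excluded minor. Each summand of a 2-sum is a minor of it, and 2-sums preserve representability over a field. □

## 5 From Codes to Many Excluded Minors

Take a set of $i+j$ elements, one of them the root. Take a family of $j$-subsets, called *codewords*, such that $|X\setminus X'|\ge d\ge2$ for distinct members. The other $j$-subsets are the bases of a sparse paving matroid [8]. We call it a *code network* of rank $j$, corank $i$ and distance $d$. Its minors are code networks of distance $d$, and their codewords come from the codewords that contain the contracted set and avoid the deleted set.

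If $i=0$ or $j=0$, the value is $0$ or $\infty$. Otherwise let $c^+$ codewords contain the root and $c^-$ avoid it, and put

$$c=c^++c^-,\qquad r=\max(i,j),\qquad W=\frac1{i+j}\binom{i+j}j\ge1.$$

The type is then

$$(A,B)=(jW-c^+,\ iW-c^-).\tag{4}$$

**Lemma 5.1** *A code network with $i,j\ge1$ and distance $d\ge4$ has the following properties.*

*(a) If $c\ge2$, then $i,j\ge d$ and $c\le\binom{i+j}j\big/\binom{r+d-1}{d-1}$.*

*(b) It is safe.*

*(c) If $i=j+1\ge4$, its value is at least $1+1/(j+1)$.*

*(d) If $J\ge\max(j,4)$ is an integer and the value lies in $(1,1+1/J)$, then $i=j$ or $(i,j)=(J+1,J)$.*

**Proof.** (a) Two codewords at distance $d$ require $i,j\ge d$. Each $(j-d+1)$-set lies in at most one codeword, which gives the bound with $i$ in place of $r$. Taking complements gives it with $j$.

(b) Since minors are again code networks, it suffices to treat the network itself. By (F2) we may assume $i,j\ge4$. Fix $a,b$, and let $E_k$ be the elementary symmetric functions of the other weights. Newton's inequality gives

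$$Z_{ab}Z_{\bar a\bar b}\le E_{j-2}E_j\le(1-1/i)(1-1/j)E_{j-1}^2.$$

Split the $j$-sets that contain $a$ and avoid $b$ according to whether they contain the root. Within a class, all sets have the same weight, and each has at least $(i-2)(j-2)\ge r$ neighbors by a single exchange. Distinct codewords have disjoint neighborhoods, so they make up at most a $1/r$ fraction of the class. Thus $Z_{a\bar b}\ge(1-1/r)E_{j-1}$. The same holds for $Z_{\bar ab}$, and so $\Delta(a,b)\ge0$.

(c) Apply (a) with $d=4$, and use $\binom{r+3}3\ge2r^2$. This shows that $c\le1$ or $c\le W/r$. In particular $c\le W$ always. If $i=j+1\ge4$, then $W$ is the $j$th Catalan number, which is at least $r$, so $c\le W/r$ in both cases. Hence $B-A\ge W-W/r\ge A/(j+1)$.

(d) A value in this interval means $0<B-A<A/J$, and so $A>4$. If $i<j$, then $B-A\le c-W\le0$. If $i\ge j+2$, then $B-A\ge2W-c\ge W\ge A/J$. If $i=j+1$, then $A>4$ forces $j\ge3$, and (c) forces $j=J$. □

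**Theorem 5.2** *There are at least $2^{2^{m-O(\sqrt m)}}$ non-isomorphic excluded minors with at most $m$ elements.*

**Proof.** Let $s\ge8$ with $s\equiv2\pmod3$, and color a cycle $H$ by the word $(123)^{(s-2)/3}12$. Then $D=1$, and the window is $(1,1+1/J)$ for the integer $J=\big(\binom s2-1\big)/3$.

Let $\mathcal N$ be a code network of rank $J$, corank $J+1$ and distance $4$ whose codewords all avoid the root. Its minors with $i=j$ have value at most $1$ by (4). So by Lemma 5.1(d), no proper minor has its value in the window.

If the code is empty, $\mathcal N$ has value $1+1/J$ and $\mathcal K(H)[\mathcal N]$ is balanced. Otherwise the value lies in the window, by (4) and Lemma 5.1(c). Then $\mathcal K(H)[\mathcal N]$ is an excluded minor on $m=2J+s+4$ elements.

We count subcodes, as Knuth [10] did for matroids. A greedy choice gives a code with at least $\binom{2J}J/J^6$ words. Its nonempty subcodes give distinct matroids on one ground set, and each isomorphism class contains at most $m!$ of them. Finally, $2J=m-O(\sqrt m)$, and successive values of $m$ differ by $O(\sqrt m)$. □

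**Corollary 5.3** *A randomized algorithm that decides balance from an independence oracle, with success probability at least $2/3$, needs $2^{m-O(\sqrt m)}$ queries in the worst case.*

**Proof.** We use the standard hiding argument (see [7]). In the last proof, the empty code gives a balanced matroid, while each of the $\binom{2J}J$ codes $\{X\}$ gives an unbalanced one. A query distinguishes the two only if its intersection with $\mathcal N$ is exactly $X$. For uniformly random $X$, at least $\frac13\binom{2J}J$ queries are therefore needed. Loops can be added to reach every large $m$. □

## 6 From Windows to Hardness

The windows used so far begin at $1$, so one stray codeword in a large minor with $i=j$ can enter them. A second network moves the window away from $1$.

**Lemma 6.1** *Let $J=507w-3$ for a positive integer $w$. There are a colored cycle $H$ and a series-parallel network $\mathcal N_2$, both of size $O(J)$, and a number $\xi_-\in\big(\frac1{2J},\frac3{4J}\big)$, with the following property. For safe $\mathcal N$, the matroid $\mathcal K(H)[\mathcal N,\mathcal N_2]$ is unbalanced if and only if some minor of $\mathcal N$ has its value in $(1+\xi_-,\,1+1/J)$.*

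**Proof.** Put $t=J/3$. Color a cycle of length $s=234w$ by $(123)^{64w}(12)^{14w}(32)^{7w}$, so that $(n_1,n_2,n_3)=(78w,85w,71w)$. Then $\Phi_H(1+\xi,1+\delta,1)=\binom s2F(\xi,\delta)$, where

$$F=\xi^2-\xi\delta+\delta^2-\rho\,\delta(3+\xi+\delta),\qquad\rho=\frac{21w}{\binom s2}=\frac7{54t+15}.$$

Let $\mathcal N_2$ be one edge in parallel with a path of $2t$ edges. Its value is $1+\delta_0$, where $\delta_0=1/(2t)$. Every minor of $\mathcal N_2$ has value at most $1$ or at least $1+\delta_0$. Values at most $1$ give $F\ge0$.

The polynomial $F(\xi,\delta_0)$ has the roots

$$\xi_+=\frac1{3t}=\frac1J,\qquad\xi_-=\frac1{6t}+\frac\rho{2t},$$

and it is negative between them. At both roots, $\partial F/\partial\delta\ge\frac2{3t}-4\rho>0$. Also $\partial F/\partial\xi$ is positive at $\xi_+$ and negative at $\xi_-$. The function $F$ is convex, so it lies above its tangent planes at these two points. Hence $F\ge0$ whenever $\delta\ge\delta_0$ and $\xi\notin(\xi_-,\xi_+)$. Now apply Theorem 3.1. □

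An instance of E-MAJSAT is a Boolean formula $\phi(a,z)$ with $a\in\{0,1\}^k$ and $z\in\{0,1\}^h$, where $k,h\geq1$. It is positive if, for some $a$, more than half of all $z$ satisfy $\phi$. This problem is $\mathrm{NP}^{\mathrm{PP}}$-complete [11]. The next lemma is proved in Appendix 2.

**Lemma 6.2** *Let $J$ exceed a suitable fixed polynomial in the size of $\phi$. In time polynomial in $J$ one can construct a rational matrix representing a code network of rank $J$, corank $J+1+k$ and distance $d=\lceil\log_2J\rceil+5$, with the following property. The instance $\phi$ is positive if and only if some deletion of $k$ non-root elements leaves $Jc^->(J+1)c^+$.*

**Theorem 6.3** *Deciding whether the columns of a rational matrix form a balanced matroid is $\mathrm{coNP}^{\mathrm{PP}}$-complete under polynomial-time many-one reductions.*

**Proof.** To certify imbalance, guess a minor and a pair, and obtain the four basis counts from a counting oracle. This proves membership.

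For hardness, put $u_j=\frac12\binom{2j}j-1$, so that $3u_j\le u_{j+1}\le4u_j+3$. Take the first $u_j$ that exceeds both $1014$ and the bound in Lemma 6.2. Let $J$ be the least number of the form $507w-3$ with $J\ge u_j$. Then $J$ is polynomially bounded, and no term of the sequence lies in $(J,2J)$.

Take $\mathcal N$ from Lemma 6.2 and form the matroid of Lemma 6.1. A rational matrix for a 2-sum is computed from those of its summands by Gaussian elimination. By Lemma 5.1(d), only two kinds of minors of $\mathcal N$ could have their value in the window.

The first kind has $i=j$. If $c\le1$, its value is at most $1$ or equals $1+1/u_j$, so it misses the window by the choice of $J$. If $c\ge2$, Lemma 5.1(a) gives $c\le2^{1-d}\binom{2j}j\le\binom{2j}j/(16J)$. The value is then at most $1+1/(8J-1)$, which is below the window.

The second kind has $(i,j)=(J+1,J)$ and arises by deleting $k$ elements. By Lemma 5.1(c), its value exceeds $1+\xi_-$. By (4), its value is less than $1+1/J$ exactly when $Jc^->(J+1)c^+$.

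So the matroid is unbalanced exactly when $\phi$ is positive. □

In bounded rank the counting is easy, but the search over minors remains hard.

**Theorem 6.4** *For rational matrices of rank six, deciding balance is coNP-complete.*

**Proof.** Membership holds because the bases can be listed. For hardness, consider the question whether a graph $G$ has a vertex cover of size at most $k$.

Add an isolated edge to $G$. Following the encoding in [5], choose a rational point in the plane for each vertex and each edge, so that the only collinear triples consist of an edge and its two ends. Add at least $k$ points in general position, bringing the total to $\ell+k$. Here $\ell=3w+2\ge k$ is large but polynomially bounded. All points can be chosen greedily with small coordinates.

Some $\ell$ of the points contain exactly one collinear triple if and only if the cover exists. Given a cover, delete its points and enough general points. Conversely, if $k$ deletions leave one triple, then $k+1$ vertices cover $G$ together with the isolated edge.

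Add a root in general position to obtain a network $\mathcal N_1$ of rank three, which is safe by (F2). Let $\mathcal N_2$ and $\mathcal N_3$ each consist of $w$ elements parallel to the root. Choose $s\equiv1\pmod3$ so that $L=\big(\binom s2+1\big)/3$ satisfies

$$w\binom{\ell-1}2\le L<w\binom\ell2.$$

This is possible because the range has length $\Theta(\ell^2)$, while successive values of $L$ there differ by $O(\ell^{3/2})$. Color a cycle $H$ by $(123)^{(s-1)/3}2$. The matroid $\mathcal K(H)[\mathcal N_1,\mathcal N_2,\mathcal N_3]$ has rank six, and we apply Theorem 3.1 to it.

The finite positive values $y_2,y_3$ are integers at most $w$, and a finite value $y_1=B/A$ is at most $\ell+k$. If $y_2\ne y_3$, then $Q(y)\ge3/4$. Since $Q(n)=1$, $\sigma=O(\ell)$ and $\binom s2=\Theta(\ell^3)$, inequality (2) gives $\Phi_H>0$.

If $y_2=y_3=w'$, then (3) with $D=-1$ shows that $\Phi_H<0$ exactly when

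$$0<w'A-B<w'A/L.$$

This requires $A>\binom{\ell-1}2$. So the minor of $\mathcal N_1$ has rank three and $\ell'\ge\ell$ non-root points. If these contain $T$ collinear triples, then $A=\binom{\ell'}2$, $T\le2\ell<A/3$, and

$$w'A-B=\Big(w'-\frac{\ell'-2}3\Big)A+T.$$

This is positive only if $w'=w$ and $\ell'=\ell$. In that case $1<wA/L<2$, so the condition becomes $T=1$. Hence the matroid is unbalanced exactly when the cover exists. □

## 7 Conclusions and Open Problems

The binary criterion for balance has no finite analogue in general. A finite list of obstructions is already impossible in rank four, and the obstructions contain every regular matroid as a minor. For rational matrices, the direct test of searching the minors and counting their bases places balance in exactly the right complexity class.

Several questions remain. Is every balanced matroid, Rayleigh or not, a minor of an excluded minor? Does the Rayleigh class also have infinitely many excluded minors? Our examples do not decide this, since we do not show that their proper minors are Rayleigh. What is the complexity of balance in ranks four and five? Finally, our constructions contain arbitrarily large uniform minors of rank three, so they leave open the case of a fixed finite field other than $GF(2)$.

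## Appendix 1: The Remaining Pairs

We complete the proof of Theorem 2.2. Write $\varepsilon=x_e$. By (F2) we may assume that $\varepsilon=1$ when $s=3$. Put

$$\lambda=\pi+\varepsilon\sigma,\qquad\mu=y_2+y_3,\qquad\nu=y_2y_3,\qquad\eta=\mu^2-\nu.$$

Then $\pi\le\sigma^2/3$ and $\nu\le\mu^2/4$.

In each case, let $t$ be the number of vertices outside the pair, and now let $a_i=\binom ti$. Each color has at most $k=\lfloor t/2\rfloor$ edges among these vertices. Set

$$T=a_1^2-a_2=a_1+a_2,\qquad R=a_2^2-a_1a_3=\tfrac13a_2T,$$
$$S=a_1a_2-a_3=\tfrac23(t-1)T=2(a_2+a_3).$$

For $t\ge2$ we have $T\ge(t+1)k\ge3k$, and hence $R\ge ka_2$ and $S\ge kt$. We also have $R+S\ge T$. For $t\ge3$ we have, in addition, $T\ge5k$ and $a_2\ge t\ge2k$.

Up to the names of the colors there are seven kinds of pairs. All coefficients below are read from (1).

**Pair $(e,y_1)$.** Here $t\ge3$, and

$$\begin{aligned}\Delta&\ge(a_2+\mu T)(a_3+a_2+\mu T-k)-T\big(a_3+\mu(a_3+a_2)+\nu T\big)\\&=(R-ka_2)+\mu T(a_2-k)+\eta T^2\ \ge0.\end{aligned}$$

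**Pair $(y_1,y_2)$.** Here $t\ge3$. Put $U=a_3+\varepsilon a_2$ and $G_c=a_3+a_2+\varepsilon T-n_c$. Then $Z=U+\sum_cy_cG_c+\pi T$, so

$$\Delta=(G_1G_2-TU)+y_3T(G_1+G_2-G_3)+y_3^2T^2.$$

Since $G_c\ge U+(a_2-k)$, we have $G_1G_2\ge4U(a_2-k)\ge UT$. Also $G_1+G_2-G_3\ge a_2-2k\ge0$.

**Pair $(f,y_1)$.** Here $t\ge3$. Put $U'=a_2+\varepsilon a_1$, so that $a_2U'-a_1U=R$. Then

$$\begin{aligned}\Delta&\ge(U+\mu a_2)\big(U+\mu(U'-k)+\nu a_1\big)-(U'+\mu a_1)(\mu U+\nu a_2)\\&=U^2+\mu U(a_2-k)+\eta R-\mu^2ka_2\ \ge\ \mu^2a_2(T/4-k)\ \ge0.\end{aligned}$$

The next three pairs contain one vertex $v$, so $t\ge2$. For $p=(p_3,p_2,p_1)$ write $[p]=p_3a_3+p_2a_2+p_1a_1$ and $[p]'=p_3a_2+p_2a_1+p_1$. Then

$$[p][q]'-[p]'[q]=(p_2q_3-p_3q_2)R+(p_1q_3-p_3q_1)S+(p_1q_2-p_2q_1)T.$$

In each case $p$ describes the bases containing the other member of the pair, and $q$ those avoiding it, before $P$ is subtracted.

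**Pair $(e,v)$.** Take $p=(0,\sigma+1,\sigma)$ and $q=(\sigma+1,\sigma+\pi,\pi)$. Then

$$\begin{aligned}\Delta&\ge[p]([q]'-\sigma)-[p]'[q]\\&=(\sigma+1)^2R+\sigma(\sigma+1)(S-a_2)+(\sigma^2-\pi)T-\sigma^2t.\end{aligned}$$

This is nonnegative because $S\ge a_2$ and $\frac23T\ge t$.

**Pair $(f,v)$.** Take $p=(1,\sigma+\varepsilon,\lambda)$ and $q=(\sigma,\lambda,0)$. Then

$$\begin{aligned}\Delta&\ge([p]-k\sigma)[q]'-[p]'[q]\\&=(\sigma^2-\pi)R-\sigma^2ka_2+\lambda\sigma(S-kt)+\lambda^2T.\end{aligned}$$

For $t\ge3$ this is nonnegative because $\frac23R\ge ka_2$. For $t=2$ it equals $3\lambda^2-\pi$, which is nonnegative because $\varepsilon=1$ gives $\lambda\ge\sigma$.

**Pair $(y_1,v)$.** Put $\gamma=\mu+\varepsilon$ and $\delta=\nu+\varepsilon\mu$. Take $p=(1,\gamma+1,\gamma)$ and $q=(\mu+1,\delta+\gamma,\delta)$. Both $[p]-k$ and $[q]'-\mu$ are nonnegative, so

$$\begin{aligned}\Delta\ge{}&([p]-k)([q]'-\mu)-[p]'[q]\\={}&(1+\mu)(R-ka_2)+\big\{\gamma(S-kt)-\mu(S/2-k)\big\}\\&+\big\{\eta(R+S)+(\gamma^2-\delta-\mu\gamma)T-\delta k(t+1)\big\}.\end{aligned}$$

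Since $\gamma\ge\mu$, the first brace is at least $\mu(t-1)(T/3-k)\ge0$. The second is at least

$$T(\eta+\gamma^2-\mu\gamma-2\delta)=T(\mu^2-3\nu-\varepsilon\mu+\varepsilon^2)\ge T(\mu/2-\varepsilon)^2\ge0.$$

**Pair of vertices $(u,v)$.** Here $t\ge1$. With $p=(\sigma+1,\lambda+\sigma+\varepsilon,\lambda)$ we have

$$\Delta\ge([p]'-\sigma)^2-(tp_3+p_2)[p].$$

For $t\ge2$, replace the subtracted $\sigma$ by its upper bound $p_2$ and expand:

$$\Delta\ge(Rp_3^2-tp_3p_1+p_1^2)+2a_3p_3p_2+\binom{t-1}2p_2^2+(t-2)p_2p_1.$$

This is nonnegative because $4R\ge t^2$. For $t=1$ we have $\varepsilon=1$, so $p_2=p_1+p_3$ and $\sigma\le p_1$. Then $\Delta\ge p_2^2-(p_3+p_2)p_1=p_3^2$. □

## Appendix 2: Encoding Formulas

We prove Lemma 6.2. The codewords will be the $0/1$ solutions of a system of linear equations, whose variables are the elements of the network.

**Circuits.** We use $2k+2$ circuits of NAND gates. Each has input $(a,z,\theta)$, where $\theta$ is a number with $\lceil\log_2(J+1)\rceil$ bits. Let $\Lambda$ be the number of possible inputs.

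- $\Gamma_0$ accepts when $\phi(a,z)$ holds and $0\le\theta\le J$.
- $\Gamma_*$ accepts when $a=0$, $z_1=0$ and $0\le\theta<J$. It accepts $J2^{h-1}$ inputs.
- For $1\le i\le k$, both $\Gamma_{i1}$ and $\Gamma_{i2}$ accept all $\Lambda$ inputs.

**Equations.** Each circuit receives its own variables: a switch $\tau$, one variable for each input bit and gate, and an auxiliary variable for each gate. A gate with inputs $u,v$, output $o$ and auxiliary variable $o'$ gives the equation $u+v+2o=2\tau+o'$. The output of the circuit is set equal to $\tau$. Each variable $u$ other than $\tau$ receives a partner $\bar u$, with $u+\bar u=\tau$.

If $\tau=0$, all variables of the circuit vanish. If $\tau=1$, the solutions correspond bijectively to the accepted inputs, and all have the same number of ones.

Require the switches to sum to $1$. Add the root $g=1-\tau_0$. For each $i$ add two *selectors*

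$$b_i=a_i+\tau_{i1}+\tau_{i2},\qquad b_i'=\bar a_i+\tau_{i1}+\tau_{i2},$$

where $a_i$ and $\bar a_i$ belong to $\Gamma_0$.

Extend each circuit variable to a group of $2d$ copies, joined by a chain of equalities. Lengthen the chains of the switches until all solutions have equally many ones. The number of variables is now polynomial in $\log J$ and the size of $\phi$, so it is at most $J$ by the assumption on $J$. Add variables forced to $1$ until every solution has $J$ ones. Then add variables forced to $0$ until there are $2J+1+k$ variables.

Distinct solutions differ in a circuit variable, and hence in at least $2d$ places. So they form a code of distance $d$.

**Deletions.** Suppose that deleting a set $X$ of $k$ non-root elements leaves $Jc^->(J+1)c^+$. Then $X$ contains no variable forced to $1$. Only the solutions of $\Gamma_0$ avoid the root, so $c^+<c^-\le\Lambda$.

Hence $X$ destroys a solution of each $\Gamma_{i1}$ and of each $\Gamma_{i2}$. For each of these circuits, $X$ must contain one of its variables, or $b_i$, or $b_i'$. The elements involved are disjoint for different $i$, so $X$ has exactly one element for each $i$. That element serves both circuits, so it is a selector.

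Now let $X$ be any set with one selector for each $i$, and put $a_i=1$ when $b_i$ is kept. All solutions of the circuits $\Gamma_{i1}$ and $\Gamma_{i2}$ are destroyed, and

$$c^+=J2^{h-1},\qquad c^-=(J+1)\,\big|\{z:\phi(a,z)\}\big|.$$

So $Jc^->(J+1)c^+$ holds exactly when more than half of all $z$ satisfy $\phi(a,z)$.

**The matrix.** Write the system as $\sum_uu\,\alpha_u=\beta$, with integer vectors $\alpha_u$ and $\beta$. The columns $\alpha_u$ are distinct. Indeed, the chain equations distinguish the circuit variables from one another and from all other variables, and each other variable has its own defining equation.

A $J$-set is a solution exactly when its vectors $J\alpha_u-\beta$ sum to zero. Read these vectors as digit strings in a base larger than $2J$ times their largest absolute entry. This gives distinct integers $t_u$ of polynomial length, and a $J$-set is a codeword exactly when its $t_u$ sum to zero.

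Following Khachiyan [9], assign to $u$ the column

$$(1,t_u,t_u^2,\dots,t_u^{J-2},t_u^J).$$

The determinant of $J$ such columns is their Vandermonde determinant times the sum of their $t_u$. It vanishes exactly on the codewords, so the matrix represents the code network. □
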